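# An elementary proof of the quantum speedup in the identification of cause-effect relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum probes can locate the effect of a variable faster than classical ones. Chiribella and Ebler showed that, for $d$-level variables, the optimal error probability decays at rate $\log d$ classically and at rate $2\log d$ in quantum theory, even if the probes may be used in an indefinite order. Their proof relies on Schur–Weyl duality and on a semidefinite-programming certificate built from cloning machines. Here we give an elementary proof, valid for any number of candidate effects. The quantum rate is achieved by counting the dimension of a subspace, and its optimality follows from the Cauchy–Schwarz inequality applied to the swap of two outputs. The finite-size formulas are recovered as well, without representation theory.

## Introduction

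A basic task of causal inference is to find out which of several variables responds to a given one. Chiribella and Ebler [1] studied this task when the response is reversible but otherwise unknown. They proved that entanglement doubles the decay rate of the error probability, and that no quantum strategy does better, including strategies with indefinite causal order [2, 3]. The result is reviewed in Ref. [4].

Their proof uses a different technique for each part. The quantum strategy is analysed through Schur–Weyl duality and the hook-length formula. More than two candidates require a decomposition into types and a perturbative orthogonalisation. Sequential strategies are bounded by a fidelity divergence, and indefinite ones by a dual solution made of the universal cloning and universal NOT channels. Adaptive classical strategies are handled by a theorem of Hayashi [5].

General results on channel discrimination shorten one of these steps. For sequential strategies, one can follow a conserved overlap from each use of the channel to the next [6, 7]. A short version of this argument appears in Ref. [8, Appendix A.2], and yields the sequential bound of Ref. [1]. However, it needs the uses to be ordered. Huang and Wilde [9] derived bounds for indefinite order from the normalisation of probabilities alone. Their error bound involves the geometric Rényi divergence, which is infinite in the present problem because the supports of the Choi operators intersect trivially.

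Here we prove the theorem of Ref. [1] from two observations. First, when the true effect is discarded, everything else is maximally mixed, so error probabilities are ratios of dimensions. Second, the Choi operator of the process, multiplied by the swap of two outputs, is proportional to that of a trace-preserving map. Every strategy is normalised on this map, whatever its causal order.

## Results

*Framework and main theorem.* A black box has one input $A$ and $k\ge2$ outputs $B_1,\dots,B_k$, all of dimension $d\ge 2$. Under hypothesis $x$, the output $B_x$ is the causal intermediary of $A$, meaning that the box implements the channel

$$\mathcal C_{x,U}(\rho)=(U\rho U^\dagger)_{B_x}\otimes\bigotimes_{y\ne x}\frac{I_{B_y}}{d}$$

for an unknown unitary $U$. In the classical problem, $B_x$ is an unknown permutation of $A$, and the other outputs are independent and uniformly random. The experimenter uses the box $N$ times and then guesses $x$. As in Ref. [1], the figure of merit is

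$$p_{\rm err}=\frac1k\sum_{x=1}^k\max_U\ \Pr[\text{guess}\ne x\mid \mathcal C_{x,U}].$$

The *rate* is $\lim_{N\to\infty}-\frac1N\log p_{\rm err}$, evaluated on the best strategies.

We write $|M\rangle\!\rangle=\sum_i|i\rangle\otimes M|i\rangle$, and $\mathbf B_x$ for the $N$ copies of $B_x$. Channels are represented by their Choi operators, namely the operators $C\ge0$ with $\operatorname{Tr}_{\rm out}C=I_A$. A *tester* is a set of operators $T_1,\dots,T_k\ge0$ such that

$$\sum_z\operatorname{Tr}[T_z\,C^{\otimes N}]=1\qquad\text{for every Choi operator }C. \tag{1}$$

The $z$-th term is the probability of guessing $z$. Parallel and sequential strategies are testers [10]. So are the indefinite-order strategies of Ref. [1], which are normalised on all no-signalling channels.

**Theorem** (Chiribella and Ebler [1])**.**

1. *The minimum error probability of classical strategies, adaptive or not, is*
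$$p^{\rm C}_{\rm err}=1-\frac1k\sum_{x=1}^{k}\left(1-d^{1-N}\right)^{x-1}=\frac{k-1}{2d^{N-1}}+O(d^{-2N}). \tag{2}$$
*For $k=2$ it equals $1/(2d^{N-1})$.*

2. *For every $N$, a parallel quantum strategy achieves*
$$p_{\rm err}\le\frac{k-1}{2d^{2N}}\binom{N+d^2-1}{d^2-1}. \tag{3}$$

3. *Every tester satisfies*
$$p_{\rm err}\ge\frac{1-\sqrt{1-d^{-2N}}}{2}\ge\frac1{4d^{2N}}. \tag{4}$$

4. *If $N=nd$ with $n$ an integer, a parallel quantum strategy achieves $p_{\rm err}\le (k-1)/(2rd^N)$, where*
$$r=N!\prod_{j=0}^{d-1}\frac{j!}{(n+j)!}=\Theta\!\left(d^N N^{-(d^2-1)/2}\right). \tag{5}$$
*For $k=2$, the same input state achieves*
$$p_{\rm err}=\frac{r}{2d^N}\left(1-\sqrt{1-r^{-2}}\right). \tag{6}$$

*In particular, the classical rate is $\log d$, and the quantum rate is $2\log d$ for parallel, sequential and indefinite-order strategies alike.*

The rates follow from parts 1–3, since the binomial coefficient in Eq. (3) is a polynomial in $N$. Part 4 improves that polynomial.

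*The best classical strategy.* As in Ref. [1], feed the same symbol into all $N$ uses. Guess the first output whose $N$ values coincide. The true output always has this property, and each of the others has it independently with probability $d^{1-N}$. Under hypothesis $x$ the guess is therefore correct with probability $(1-d^{1-N})^{x-1}$, which gives the error (2).

To see that this is optimal, identify the alphabet with $\mathbb Z_d$ and let the permutation be a uniformly random shift. The resulting average error is at most the worst-case error. On input $a_i$, the $i$-th use returns $a_i+e_{yi}$ at output $y$. The $k\times N$ table $e$ can be drawn in advance: row $x$ is a uniformly random constant, and all other entries are independent and uniform.

An experimenter who is given $e$ can simulate any adaptive strategy. The probability of $e$ under hypothesis $x$ is $d^{-1-N(k-1)}$ if row $x$ is constant, and zero otherwise. Hence choosing the first constant row is a maximum-likelihood rule, and so minimises the average error. Its error is again (2). This proves part 1.

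*Doubling the rate by counting dimensions.* Suppose that the $N$ inputs and a reference system $R$, of dimension $d_R$, are prepared in a pure state $|\Psi\rangle$.

**Proposition 1.** *Assume that the marginal of $|\Psi\rangle$ on $R$ is maximally mixed. Let $\mathcal W$ be a subspace containing $(U^{\otimes N}\otimes I_R)|\Psi\rangle$ for every unitary $U$. Then there is a measurement with*

$$p_{\rm err}\le\frac{k-1}{2}\,q,\qquad q=\frac{\dim\mathcal W}{d^N d_R}.$$

*Proof.* Let $\mathcal W_y$ be the subspace of $\mathbf B_1\cdots\mathbf B_kR$ obtained by placing $\mathcal W$ on $\mathbf B_yR$ and tensoring with the full space of the other outputs. Its dimension is a fraction $q$ of the total. Let $F_x$ be the projector on $\mathcal W_1+\dots+\mathcal W_x$, with $F_0=0$. The projectors $F_x-F_{x-1}$ are mutually orthogonal. Measure them, and guess $x$ on outcome $F_x-F_{x-1}$.

Under hypothesis $x$, the output state $\rho$ is supported in $\mathcal W_x$, whatever $U$ is. Thus $\operatorname{Tr}[\rho F_x]=1$, the remaining outcome $I-F_k$ never occurs, and the error probability is $\operatorname{Tr}[\rho F_{x-1}]$.

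Now, $F_{x-1}$ acts as the identity on $\mathbf B_x$, and $\operatorname{Tr}_{\mathbf B_x}\rho$ is maximally mixed. So $\operatorname{Tr}[\rho F_{x-1}]$ is the fraction of the total dimension occupied by $\mathcal W_1+\dots+\mathcal W_{x-1}$, which is at most $(x-1)q$. Averaging over $x$ gives the claim. ∎

Take $|\Psi\rangle$ to be $N$ maximally entangled pairs, so that $d_R=d^N$. After the action of $U$, the $N$ pairs are still in identical pure states. We can therefore choose $\mathcal W$ to be the symmetric subspace of $(\mathbb C^{d^2})^{\otimes N}$. Its dimension is the number of monomials of degree $N$ in $d^2$ variables, namely $\binom{N+d^2-1}{d^2-1}$. This proves part 2.

Maximally entangled pairs already appear in Appendix G of Ref. [1], where they are analysed with Schur–Weyl duality. Measurements built by successive orthogonalisation appear in Ref. [11] and in Appendix E of Ref. [1], and projection on the symmetric subspace is a standard test [12]. The saving here is that the orthogonalised vectors never have to be computed.

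Proposition 1 also applies to the superposition of singlet configurations introduced in Ref. [1]. There $\mathcal W$ is one-dimensional and $d_R=r$, which leads to part 4 (Appendix A).

*A limit for all causal orders.* For the lower bound it suffices to consider $U=I$. Fix two hypotheses $x\neq y$, and let

$$C=|I\rangle\!\rangle\langle\!\langle I|_{AB_x}\otimes (I/d)^{\otimes (k-1)}$$

be the Choi operator of $\mathcal C_{x,I}$. If $S$ is the swap of $B_x$ and $B_y$, then the Choi operator of $\mathcal C_{y,I}$ is $SCS$. Since $C$ contains the factor $I_{B_y}/d$ and $\operatorname{Tr}_{B_y}S=I_{B_x}$, we have

$$\operatorname{Tr}_{\rm out}[\,d\,CS\,]=\operatorname{Tr}_{B_x}|I\rangle\!\rangle\langle\!\langle I|=I_A. \tag{7}$$

Thus $d\,CS$ represents a trace-preserving map, although not a physical one. For $k=2$ it is the map $\rho\mapsto(\rho\otimes I)S$, known from the study of two-point correlation functions [13]. In the Methods we show that Eq. (7) forces the statistics of the two hypotheses to overlap by at least $d^{-N}$, which proves part 3.

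## Discussion

The proof gives a direct reading of the factor of two. Classically, a wrong candidate is accepted when a random string falls among $d$ constant strings out of $d^N$. With entangled pairs, it is accepted when a maximally mixed state falls in a subspace of polynomial dimension out of $d^{2N}$. The lower bound treats sequential and indefinite strategies together, because it never refers to the state between two uses of the box.

The same tools give a further result beyond the theorem: for $k=2$, the error (6) is within a factor $1+r^{-2}$ of the best parallel strategy (Appendix B). Ref. [1] describes this strategy as optimal among parallel ones, and supports the statement by minimising the leading term of an expansion with relative error of the same order. We do not remove this exponentially small gap. Nor do we revisit the auxiliary results of Ref. [1] on strategies without a reference system, on noise, and on other causal tasks.

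## Methods

*Normalisation on trace-preserving maps.* Normalisation conditions are routinely extended beyond positive operators in the theory of indefinite order [3, 9]. We need an extension to non-Hermitian operators.

**Proposition 2.** *Every tester satisfies $\sum_z\operatorname{Tr}[T_zX^{\otimes N}]=1$ for every operator $X$ with $\operatorname{Tr}_{\rm out}X=I_A$.*

*Proof.* Write $X=I/d^k+H_1+iH_2$ with $H_1,H_2$ Hermitian. Then $\operatorname{Tr}_{\rm out}H_1=\operatorname{Tr}_{\rm out}H_2=0$. For all small real $t_1,t_2$, the operator $X_t=I/d^k+t_1H_1+t_2H_2$ is positive, and hence is a Choi operator. By Eq. (1), the polynomial $\sum_z\operatorname{Tr}[T_zX_t^{\otimes N}]$ equals $1$ on an open subset of $\mathbb R^2$, so it is constant. Evaluate it at $(t_1,t_2)=(1,i)$. ∎

*Lower bound on the error probability.* Put $\mathbf C=C^{\otimes N}$ and $\mathbf S=S^{\otimes N}$. Proposition 2 and Eq. (7) give

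$$\sum_z\operatorname{Tr}[T_z\,\mathbf{CS}]=d^{-N}. \tag{8}$$

For any $T\ge0$, the Cauchy–Schwarz inequality for the operators $\sqrt{\mathbf C}\sqrt T$ and $\sqrt{\mathbf C}\,\mathbf S\sqrt T$ reads

$$|\operatorname{Tr}[T\,\mathbf{CS}]|^2\le\operatorname{Tr}[T\,\mathbf C]\ \operatorname{Tr}[T\,\mathbf{SCS}]. \tag{9}$$

Let $\alpha$ be the probability of not guessing $x$ on the channel $\mathcal C_{x,I}$, and let $\beta$ be the probability of guessing $x$ on the channel $\mathcal C_{y,I}$. Apply Eq. (9) to $T=T_x$ and to $T=\sum_{z\ne x}T_z$. Then Eq. (8) yields

$$d^{-N}\le\sqrt{\beta(1-\alpha)}+\sqrt{\alpha(1-\beta)}\le\sqrt{(\alpha+\beta)(2-\alpha-\beta)},$$

where the last step is Cauchy–Schwarz in $\mathbb R^2$. Squaring gives $(1-\alpha-\beta)^2\le1-d^{-2N}$, and therefore

$$\alpha+\beta\ge1-\sqrt{1-d^{-2N}}.$$

The worst-case errors under hypotheses $x$ and $y$ are at least $\alpha$ and $\beta$, respectively. Averaging over all pairs $x\ne y$ gives the first inequality in Eq. (4). The second follows from $\sqrt{1-t}\le1-t/2$. This proves part 3. ∎

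## Appendix A: Superposition of singlet configurations

Here we prove part 4. Divide the $N=nd$ inputs into $n$ groups of $d$, and let $|s\rangle$ be the product of the totally antisymmetric unit vectors of the groups, chosen with real coefficients. For every matrix $M$,

$$M^{\otimes N}|s\rangle=(\det M)^n|s\rangle. \tag{A1}$$

The input state of Ref. [1] is $|\Psi\rangle\propto\sum_i|s_i\rangle|i\rangle_R$, where $i$ runs over all groupings and $|s_i\rangle$ is the corresponding product of singlets. Let $\Pi$ be the projector on the span of the $|s_i\rangle$, and let $r$ be its rank. We verify Eq. (5) in Step 3.

*Step 1: the state is maximally entangled.* We use the usual argument for Specht modules [14], which needs no preparation in this case. The marginal of $|\Psi\rangle$ on the inputs is

$$\rho=\frac1{N!}\sum_\pi\pi|s\rangle\langle s|\pi^\dagger,$$

where $\pi$ runs over the permutations of the $N$ systems. Since $\rho$ commutes with permutations, $\rho|s\rangle$ is antisymmetric within each group, and so is a multiple of $|s\rangle$. Every $\pi|s\rangle$ is then an eigenvector of $\rho$ with the same eigenvalue. These vectors span the support of $\rho$, so $\rho=\Pi/r$.

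Restrict $R$ to the $r$-dimensional support of its marginal, where that marginal is maximally mixed. By Eq. (A1), $U^{\otimes N}$ changes $|\Psi\rangle$ only by a phase. Proposition 1 with $\dim\mathcal W=1$ gives $p_{\rm err}\le(k-1)/(2rd^N)$.

*Step 2: exact error for two hypotheses.* As in Ref. [1], the problem splits into blocks of dimension at most two. Choose an orthonormal eigenbasis $\{|j\rangle\}_{j=1}^{d^N}$ of $\Pi$. For every $U$, the two output states are the uniform mixtures of the orthonormal families

$$|u_j\rangle=|\Psi\rangle_{\mathbf B_1R}|j\rangle_{\mathbf B_2}\qquad\text{and}\qquad|v_j\rangle=|\Psi\rangle_{\mathbf B_2R}|j\rangle_{\mathbf B_1}.$$

Their overlaps are $\langle u_j|v_l\rangle=\langle j|\Pi|l\rangle/r$. Hence the subspaces $\operatorname{span}\{u_j,v_j\}$ are mutually orthogonal. The overlap is $1/r$ in $r$ of them and zero in the rest.

Two equiprobable pure states with overlap $c$ have minimum error probability $\frac12(1-\sqrt{1-|c|^2})$ [15]. Averaging over $j$ gives Eq. (6).

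*Step 3: the value of $r$.* We use a Gaussian moment whose link with rectangular Young diagrams is known (see, e.g., Ref. [16]). Let $G$ be a $d\times d$ matrix of independent complex Gaussians with mean zero and $\mathbb E|G_{ij}|^2=1$. Wick's formula states that

$$\mathbb E\big[\,|G\rangle\!\rangle\langle\!\langle G|^{\otimes N}\big]=\sum_\pi\pi\otimes\pi. \tag{A2}$$

Take the expectation value of both sides in $|s\rangle\otimes|s\rangle$. By Eq. (A1) and Step 1,

$$\mathbb E|\det G|^{2n}=\sum_\pi\langle s|\pi|s\rangle^2=N!\,\langle s|\rho|s\rangle=\frac{N!}{r}. \tag{A3}$$

On the other hand, $|\det G|^2$ is the product of the squared distances of each column from the span of the previous ones. By unitary invariance, these are independent Gamma variables of shapes $d,d-1,\dots,1$. A Gamma variable of shape $j+1$ has $n$-th moment $(n+j)!/j!$. This gives the product in Eq. (5), and its order of growth follows from Stirling's formula. ∎

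## Appendix B: Lower bound for parallel strategies

This appendix is not needed for the theorem.

**Proposition 3.** *For $k=2$ and $N=nd$, every parallel strategy has $p_{\rm err}\ge1/(4rd^N)$.*

The error (6) exceeds this bound by the factor $2/(1+\sqrt{1-r^{-2}})\le1+r^{-2}$.

*Proof.* Let $J=\int dU\,|U\rangle\!\rangle\langle\!\langle U|^{\otimes N}$, where $dU$ is the Haar measure.

*Step 1: $J\le rI$.* For a unit vector $v$, let $f(M)$ be the inner product of $v$ with $|M\rangle\!\rangle^{\otimes N}$. This is a homogeneous polynomial of degree $N$, and $\mathbb E|f(G)|^2\le N!$ by Eq. (A2). For $z\in\mathbb C^d$, define

$$\phi(z)=\int dU\,dV\ |f(U\operatorname{diag}(z)V)|^2 .$$

The function $\phi$ is invariant under changes of the phases of the $z_i$. Expanding $f$ in monomials $z^m$ of degree $N$ and averaging over the phases, we obtain $\phi(z)=\sum_m c_m|z^m|^2$ with $c_m\ge0$.

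The function $\phi$ is also invariant under permutations of the $z_i$, so $c_m$ is constant on each permutation orbit of exponents. The inequality of arithmetic and geometric means, applied to each orbit, gives

$$\phi(z)\ge|z_1\cdots z_d|^{2n}\,\phi(1,\dots,1)=|z_1\cdots z_d|^{2n}\,\langle v|J|v\rangle .$$

Take $z$ to be the singular values of $G$. The law of $G$ is invariant under left and right multiplication by unitaries, so $\mathbb E\,\phi(z)=\mathbb E|f(G)|^2$. With Eq. (A3), this yields $N!\ge(N!/r)\langle v|J|v\rangle$, as claimed.

*Step 2: Cauchy–Schwarz.* A parallel strategy has $T:=T_1+T_2=\sigma\otimes I_{\rm out}$, where $\sigma$ is the transpose of the state of the inputs. Let $J_x$ be $J$ acting on the inputs and $\mathbf B_x$, tensored with the identity on the other output. Averaged over $U$, the two error probabilities are

$$\alpha=d^{-N}\operatorname{Tr}[T_2J_1],\qquad\beta=d^{-N}\operatorname{Tr}[T_1J_2].$$

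Since $\operatorname{Tr}_{\rm out}J=I$, we have $\operatorname{Tr}[TJ_1J_2]=1$ and $\operatorname{Tr}_{\mathbf B_2}[J_1J_2J_1]=J^2\le rJ$. The latter implies $\operatorname{Tr}[TJ_1J_2J_1]\le r$. Cauchy–Schwarz and $T_1\le T$ then give

$$|\operatorname{Tr}[T_1J_1J_2]|^2\le\operatorname{Tr}[T_1J_1J_2J_1]\ \operatorname{Tr}[T_1J_2]\le r\,d^N\beta .$$

Exchanging the labels gives $|\operatorname{Tr}[T_2J_1J_2]|^2=|\operatorname{Tr}[T_2J_2J_1]|^2\le r\,d^N\alpha$. Therefore

$$1\le\sqrt{rd^N}\,\big(\sqrt\alpha+\sqrt\beta\big)\le\sqrt{2rd^N(\alpha+\beta)},$$

and $p_{\rm err}\ge(\alpha+\beta)/2\ge1/(4rd^N)$. ∎

## References

[1] G. Chiribella and D. Ebler, *Quantum speedup in the identification of cause-effect relations*, Nat. Commun. **10**, 1472 (2019); arXiv:1806.06459. Appendix labels refer to the arXiv version.

[2] G. Chiribella, G. M. D'Ariano, P. Perinotti, and B. Valiron, Phys. Rev. A **88**, 022318 (2013).

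[3] O. Oreshkov, F. Costa, and Č. Brukner, Nat. Commun. **3**, 1092 (2012).

[4] G. Chiribella and Swati, *Fast tests for probing the causal structure of quantum processes*, arXiv:2004.08308.

[5] M. Hayashi, IEEE Trans. Inf. Theory **55**, 3807 (2009).

[6] R. Duan, Y. Feng, and M. Ying, Phys. Rev. Lett. **103**, 210501 (2009).

[7] N. Yu and L. Zhou, IEEE Trans. Inf. Theory **67**, 4517 (2021).

[8] R. Vence-Nogueira, *Doubly exponential quantum channel discrimination with one qubit of memory*, arXiv:2612.49008.

[9] Z. Huang and M. M. Wilde, *Geometric Rényi divergence and RLD Fisher information under quantum processes without definite causal order*, arXiv:2610.39217.

[10] G. Chiribella, G. M. D'Ariano, and P. Perinotti, Phys. Rev. A **80**, 022339 (2009).

[11] M. Nussbaum and A. Szkoła, Ann. Statist. **39**, 3211 (2011).

[12] A. W. Harrow, *The church of the symmetric subspace*, arXiv:1308.6595.

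[13] F. Buscemi, M. Dall'Arno, M. Ozawa, and V. Vedral, *Direct observation of any two-point quantum correlation function*, arXiv:1312.4240.

[14] G. D. James, *The Representation Theory of the Symmetric Groups* (Springer, 1978).

[15] C. W. Helstrom, J. Stat. Phys. **1**, 231 (1969).

[16] S. Nezami, *Permanent of random matrices from representation theory: moments, numerics, concentration, and comments on hardness of boson-sampling*, arXiv:2104.06423, Section 6.
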